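# Sampling and Gaussian Noise Are Optimal Defenses Against Membership Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The membership inference (MI) advantage of a composition of sampled Gaussian mechanisms can be computed exactly. This leaves open whether some other defense is more accurate at the same advantage. We settle this, up to logarithmic factors, for every family of bounded averages and every norm on the error. With $n$ records and advantage $\eta$, one random sample followed by one Gaussian mechanism is optimal within a factor polylogarithmic in $\eta n$. The factor depends neither on the number of statistics nor on the data universe, and both may be infinite.

Two equivalences follow, with the same slack. Resisting an adversary who chooses the dataset costs no more accuracy than resisting one who knows only the data distribution. Also, advantage $\eta$ is achievable exactly when the desired accuracy does not allow reconstruction of datasets of size $\eta n$. The analogous statement for differential privacy is false.

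For Euclidean error our bounds match within a universal constant. Finally, for $T$ adaptive gradient queries in dimension $d$ with error $\alpha$, we show that the least possible advantage is $\Theta(\min\{1,\sqrt{dT}/(\alpha n),T/(\alpha^2n)\})$. Sampled Gaussian mechanisms attain it.

## 1 Introduction

Much of what is computed from sensitive data is an average: a table of frequencies, a distribution function, or the gradient of a training loss. Membership inference attacks use such releases to decide whether a given person contributed (Homer et al., 2008; Shokri et al., 2017). The usual provable defense is differential privacy (DP).

Mahloujifar, Sablayrolles, Cormode and Jha (2022) showed that analyzing the adversary's advantage directly gives much better bounds than converting a DP guarantee. They found the exact worst-case advantage for adaptive compositions of sampled Gaussian mechanisms, and suggested searching for the parameters that maximize utility at a given advantage. They also noted that defenses aimed only at realistic attacks might be more accurate than provable ones. Their bound is optimal over attacks, for one kind of defense. We study the other half of the problem:

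> *How accurate can any mechanism be at a given membership advantage, and does the answer improve when the adversary is weaker?*

**Our contributions:** Let $m=\lceil\eta n\rceil$.

- **The optimal trade-off for every family of averages.** In any normed space, the optimal error at advantage $\eta$ is $\beta(m)/m$ up to powers of $\log(2m)$ (Theorem 7). Here $\beta(m)$ is a volume parameter that involves only $m$ records at a time. Up to such powers, it is also the error threshold below which reconstruction succeeds.
- **Weak adversaries cost as much as strong ones.** Suppose an estimator has advantage $\eta$ only on i.i.d. data, for a random target, against an adversary who sees no other record. Our mechanism has advantage $\eta$ in the worst case, and its minimax population error is at most $O(\log^6(2m))$ times that estimator's.
- **Bounds without logarithms.** For Euclidean error we give a formula that is tight within a constant for every data domain (Theorem 6). For adaptive gradient queries, a well-tuned sampled Gaussian mechanism has the least advantage of any mechanism, within a constant (Theorem 14).

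Discrepancy lower bounds for privacy are due to Muthukrishnan and Nikolov (2012), following Dinur and Nissim (2003). Nikolov, Talwar and Zhang (2013) approximate the optimal Euclidean error under DP, with factors that grow with the number of queries and the universe. Dadush et al. (2018) relate discrepancy, volume and Gaussian factorizations in every norm. Their factorization yields a Gaussian mechanism once all possible records are known, at a cost governed by the whole universe. Our main task is to *learn* a suitable mechanism from a small sample, at a cost governed by $m$ records.

Using a sample to design a private mechanism is an idea from semi-private learning (Alon, Bassily and Moran, 2019). Dagan and Feldman (2020) used it for stability, and Bassily et al. (2020) for query release, with bounds in terms of VC dimensions. Ullah et al. (2021) used sampling and noise for total variation stability in convex optimization, with partial lower bounds. Izzo et al. (2022) gave sufficient noise levels for MI privacy. Tracing lower bounds are known for specific geometries (Dwork et al., 2015; Voitovych et al., 2025). Levi and Dagan (2026) turn MI tests with very few false positives into reconstruction attacks, whereas we turn the impossibility of reconstruction into a defense. To our knowledge, the optimal trade-off for a general family of statistics was not known.

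## 2 Background

Throughout, $c,C>0$ are universal constants that may change between occurrences. We write $|\cdot|$ for the Euclidean norm and $\xi$ for a standard Gaussian vector. For real matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_*$ is the sum of the singular values.

### 2.1 Total variation and Gaussian mechanisms

Pinsker's inequality gives
$$\mathbf{TV}\big(\mathcal N(u,\sigma^2I),\mathcal N(v,\sigma^2I)\big)\le |u-v|/(2\sigma).\tag{1}$$
Mahloujifar et al. (2022) show that $T$ adaptive Gaussian mechanisms of sensitivity $r$ have advantage at most that of one Gaussian mechanism with sensitivity $r\sqrt T$ and the same noise.

### 2.2 Gaussian norms of operators

Let $E$ be a real normed space. We view a linear map $Z:\mathbb R^p\to E$ as a matrix with columns in $E$, and write $[Z,Z']$ for concatenation. For such $Z$ and a bounded linear $W:E\to\mathbb R^p$, define the dual norms
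$$\ell(Z)=(\mathbb E\|Z\xi\|^2)^{1/2},\qquad \ell^*(W)=\sup\{\operatorname{tr}(WZ):\ell(Z)\le1\}.$$

**Properties.** For real matrices $O$ of any compatible size, $\ell(ZO)\le\ell(Z)\|O\|$. Hence $\|WZ\|_*\le\ell^*(W)\ell(Z)$. For uniform signs $\varepsilon$, we have $\mathbb E\|Z\varepsilon\|\le\sqrt{\pi/2}\,\ell(Z)$.

**Volume.** Let $F$ be a $k$-dimensional normed space with unit ball $B_F$, and let $W:F\to\mathbb R^k$. Then
$$\operatorname{vol}(WB_F)^{1/k}\le\frac Ck\,\mathbb E\sup_{x\in B_F}\langle\xi,Wx\rangle\le \frac{C_0\log(2k)}{k}\,\ell^*(W)\tag{2}$$
for a universal $C_0$. The first step is Urysohn's inequality and the second is Pisier's $K$-convexity bound. All these facts are standard; see Pisier (1989).

### 2.3 Random matrices

If $H_i$ are symmetric $k\times k$ matrices with $\sum H_i^2\preceq vI$, then (Tropp, 2012)
$$\Pr\Big[\lambda_{\max}\Big(\sum\varepsilon_iH_i\Big)\ge h\Big]\le k\,e^{-h^2/(2v)}.\tag{3}$$
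An $N\times d$ matrix $G$ with independent centered entries in $[-2,2]$ satisfies (Vershynin, 2018, Theorem 4.4.5)
$$\mathbb E\|G\|^2\le C(N+d).\tag{4}$$

## 3 Membership inference and accuracy

We identify a record with its vector of statistics, which lies in a bounded set $K\subset E$. We assume $0\in K$ and $K\ne\{0\}$. For example, a uniformly bounded family $\mathcal F$ of queries with maximum error corresponds to $E=\ell_\infty(\mathcal F)$.

A dataset $D$ is a multiset of at most $n$ records, and $\bar x(D)=\frac1n\sum_{x\in D}x$. Distributions $\mu$ on $K$ are finitely supported and have mean $\bar x(\mu)$. The empirical and population errors of a mechanism are
$$\operatorname{err}(\mathcal M)=\sup_D\mathbb E\|\mathcal M(D)-\bar x(D)\|,\qquad \operatorname{pop}(\mathcal M)=\sup_\mu\mathbb E_{D\sim\mu^n}\|\mathcal M(D)-\bar x(\mu)\|.$$
Except in Section 4.3, we fix $1/n\le\eta\le1/2$ and $m=\lceil\eta n\rceil$.

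### 3.1 Security games

The *worst-case game* is that of Mahloujifar et al. (2022).

1. The adversary chooses $D$ with $|D|<n$ and a record $z$.
2. The challenger runs $\mathcal M$ on $D$ or on $D\cup\{z\}$, according to a fair coin.
3. The adversary sees the output and guesses the coin.

The advantage is twice the winning probability minus one, so its best value is
$$\mathbf{Adv}(\mathcal M)=\sup_{D,z}\mathbf{TV}\big(\mathcal M(D),\mathcal M(D\cup\{z\})\big).$$

In the *average-case game* (Yeom et al., 2018), $D\sim\mu^n$. The adversary knows $\mu$, sees the output, and must distinguish a random member of $D$ from a fresh draw. Let $P$ be the law of the output, and $P_z$ its law when one record is fixed to $z$. Then
$$\mathbf{Adv}_{\rm avg}(\mathcal M)=\sup_\mu\sum_z\mu(z)\,\mathbf{TV}(P_z,P).$$

**Definition 1.** Let $X$ range over matrices with $k\le m$ columns from $K$, linearly independent in the case of $\beta$. Define
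$$\beta(m)=\sup_X\operatorname{vol}\{a\in\mathbb R^k:\|Xa\|\le1\}^{-1/k},$$
$$\rho(m)=\sup_X\min\{\|Xa\|:a\in\{-1,0,1\}^k\text{ has at least }k/10\text{ nonzero entries}\}.$$

These are the volume bound and the hereditary partial discrepancy, restricted to $m$ records. The second is a reconstruction threshold. For suitable candidates, an estimate of the sum of an unknown subset with error below $\rho(m)/2$ determines 90% of the membership bits.

### 3.2 Bounding membership inference by sampling and noise

**Definition 2.** A *sample-then-noise mechanism* pads $D$ with zeros to length $n$ and draws at most $\eta n/2$ entries uniformly with replacement. It sets aside the last $s$ draws $x'_1,\dots,x'_s$. From the others it chooses linear maps $\Psi:E\to\mathbb R^p$ and $A:\mathbb R^p\to E$, with $|\Psi x|\le1$ for all $x\in K$. It outputs
$$A\Big(\Psi\bar x(D)+\frac{\xi}{\eta n}\Big)+\frac1s\sum_{i=1}^s(I-A\Psi)x_i'.\tag{5}$$
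We also allow the degenerate mechanism that always outputs $0$.

**Lemma 3.** *Every sample-then-noise mechanism has $\mathbf{Adv}\le\eta$.*

*Proof.* Neighboring padded datasets can be ordered to differ in one position. That position is drawn with probability at most $\eta/2$. Otherwise the draws, $\Psi$ and $A$ coincide, and $\Psi\bar x(D)$ changes by at most $1/n$. By (1), this contributes at most $\eta/2$. ∎

**Remark 4.** The sampled records may be fully exposed. A bound on advantage permits this, so our results do not make advantage a substitute for DP.

**Lemma 5.** *Let $x_1,\dots,x_k\in K$ with $k\le m$, let $g=\lfloor1/(2\eta)\rfloor$, and let $b\in\{0,1\}^k$ be uniform. Let $D_b$ contain $gb_i$ copies of each $x_i$. Then $|D_b|\le n$ and $g/n\ge1/(4m)$. If $\mathbf{Adv}(\mathcal M)\le\eta$, every guess of $b_i$ from $\mathcal M(D_b)$ and the other bits fails with probability at least $1/4$.*

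*Proof.* We have $m\le2\eta n$ and $g\ge1/(4\eta)$. Changing $b_i$ moves the output law by at most $g\eta\le1/2$ in total variation. ∎

## 4 Membership Inference Bounds for All Mechanisms

Our main result is Theorem 7. We start with the Euclidean case, where $\Psi$ and $A$ can be chosen before seeing any data.

### 4.1 Warm up: Euclidean error

**Notation.** For compact $K\subset\mathbb R^d$, let $\nu(m)=\max_X\|X\|_*/\sqrt m$, where $X$ has $m$ columns from $K$, with repetitions allowed. Nuclear norms also appear in lower bounds for DP (Edmonds, Nikolov and Ullman, 2020).

**Theorem 6 (Euclidean error).** *Among mechanisms with $\mathbf{Adv}\le\eta$, the least worst-case root mean squared error is $\Theta(\nu(m)/m)$, with universal constants. A sample-then-noise mechanism attains it.*

*Proof.* Let $X$ attain $\nu=\nu(m)$.

*Lower bound.* Apply Lemma 5 to the columns of $X$. Let $y$ be the output and $\Sigma=\mathbb E\operatorname{Cov}(b\mid y)$. Since $p(1-p)\ge\frac12\min(p,1-p)$, every $a$ and $i$ satisfy
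$$a^\top\Sigma a\ge a_i^2\,\mathbb E\operatorname{Var}(b_i\mid b_{-i},y)\ge a_i^2/8.$$
So $\Sigma$ is invertible, and taking $a=\Sigma^{-1}e_i$ gives $(\Sigma^{-1})_{ii}\le8$. By Cauchy–Schwarz,
$$\|X\|_*^2\le\operatorname{tr}(X\Sigma X^\top)\operatorname{tr}(\Sigma^{-1})\le8m\operatorname{tr}(X\Sigma X^\top).$$
The mean squared error is therefore at least $(g/n)^2\operatorname{tr}(X\Sigma X^\top)\ge\nu^2/(128m^2)$.

*Upper bound.* If $\eta n<2$, output $0$; this suffices because $|x|\le\nu$ on $K$. Otherwise put $P=(XX^\top)^{1/2}$ and $\tau=\operatorname{tr}(P)/m=\nu/\sqrt m$.

Fix $x\in K$. Zeroing each column of $[X,x]$ in turn gives $m+1$ matrices that sum to $m[X,x]$. Hence $\|[X,x]\|_*\le(1+1/m)\|X\|_*$. The square root is operator monotone, so $R=(P^2+xx^\top)^{1/2}-P$ satisfies $R\succeq0$ and $\operatorname{tr}R\le\tau$. Using $xx^\top=PR+RP+R^2$ and $R^2\preceq\tau R$,
$$x^\top(P+\tau I)^{-1}x\le\operatorname{tr}\big(R(2P+\tau I)(P+\tau I)^{-1}\big)\le2\tau.$$

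Take $\Psi=(2\tau)^{-1/2}(P+\tau I)^{-1/2}$ and $A=2\tau P\Psi$. Then $|\Psi x|\le1$ and $\operatorname{tr}(AA^\top)\le2m\tau^2$. Also $I-A\Psi=\tau(P+\tau I)^{-1}$, so $|(I-A\Psi)x|^2\le2\tau^2$. With $s=\lfloor\eta n/2\rfloor$, the estimate (5) is unbiased and has mean squared error at most
$$2m\tau^2/(\eta n)^2+2\tau^2/s\le C\nu^2/m^2.\qquad∎$$

### 4.2 Arbitrary norms

**Theorem 7 (Every family of averages).** *For every normed space $E$ and every $K$ as in Section 3:*

*(a) Some sample-then-noise mechanism $\mathcal M^*$ has $\mathbf{Adv}(\mathcal M^*)\le\eta$ and*
$$\operatorname{err}(\mathcal M^*)\le C\log^6(2m)\,\frac{\beta(m)}m.$$

*(b) If $\mathbf{Adv}(\mathcal M)\le\eta$, then*
$$\operatorname{err}(\mathcal M)\ge\frac{\rho(m)}{48m}\ge\frac{c\,\beta(m)}{m\log(2m)}.$$

*(c) If $\mathbf{Adv}_{\rm avg}(\mathcal M)\le\eta$, then*
$$\operatorname{pop}(\mathcal M)\ge c\,\frac{\beta(m)}m\qquad\text{and}\qquad\operatorname{pop}(\mathcal M^*)\le C\log^6(2m)\operatorname{pop}(\mathcal M).$$

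In particular, the optimal empirical error lies between $\rho(m)/(48m)$ and $C\log^7(2m)\rho(m)/m$. Parts (b) and (c) are proved in Appendix B.

For (a), we build $\Psi$ in stages. At each stage the error of (5) is small apart from a low-rank part. A fresh block of samples lets us halve that rank by adding coordinates to $\Psi$. There are about $\log m$ stages, so we cannot afford to lose a constant factor in each. Lemmas 9 and 11 keep the loss essentially additive.

**Notation.** Set
$$J=\lceil\log_2(2m)\rceil,\qquad\omega=C_0\log(2m)\beta(m),\qquad\lambda=2\omega J^{3/2},$$
$$\kappa=8J,\qquad\sigma=\kappa J,\qquad t=5\kappa\lambda\sqrt J.$$
Thus $t\le CJ^4\beta(m)$. The next three lemmas are proved in Appendix A.

**Lemma 8.** *For bounded $W:E\to\mathbb R^p$ and an integer $1\le k\le m$, there is an orthogonal projection $\Pi$ with $\operatorname{rank}(I-\Pi)<k$ such that $|\Pi Wx|\le\omega\ell^*(W)/k$ for all $x\in K$.*

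**Lemma 9.** *Let $Y\subset E$ have dimension $r\ge1$, and let $Z=G+B$, where $B$ has range in $Y$. For every $h>0$ there are $u:\mathbb R^r\to Y$ and $W:E\to\mathbb R^r$ such that $uW$ is the identity on $Y$ and*
$$\ell^*(W)\le r/h,\qquad\ell\big([(I-uW)Z,\ u]\big)\le\ell(G)+h.$$

**Lemma 10.** *A matrix $X$ with at most $m$ columns from $K$ factors as $X=UV$, where $\ell(U)\le\lambda$ and $V$ is a real matrix with columns of length at most $1$.*

Lemma 9 is a relative version of the theorem of Lewis (1979). Lemma 10 is due to Dadush et al. (2018); we include a short proof.

Say that $X'$ is *$\Psi$-coupled* to $X$ if
$$X'=XO+\Delta,\qquad\|O\|^2\le1+1/J,\qquad\|\Psi\Delta\|\le\kappa,\qquad\ell(\Delta)\le\kappa\lambda.$$

**Lemma 11.** *Suppose $|\Psi x|\le1$ on $K$. Let $X,X'$ each have $s\le m/2$ columns, all drawn independently from one distribution on $K$. With probability at least $1-1/m$, $X'$ is $\Psi$-coupled to $X$.*

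*Proof.* Draw $s$ pairs of records and factor all $2s$ of them by Lemma 10, so that each record is $x=Uv$. Give it the feature vector $f=(v,\Psi x)$, with $|f|^2\le2$. Then use independent signs $\varepsilon_i$ to decide which member of each pair goes to $X$. This produces the correct law.

Let $F,F'$ be the two feature matrices and $H=FF^\top+F'F'^\top+aI$, where $a=128J^3$. The matrix $H$ does not depend on the signs. For the members of pair $i$, let $P_i,P_i'$ be the matrices $H^{-1/2}ff^\top H^{-1/2}$. Each has norm at most $2/a$, so
$$\sum_i(P_i'-P_i)^2\preceq\frac4a\sum_i(P_i+P_i')\preceq\frac4aI.$$

Apply (3) with $h=1/(3J)$ on the span of the features, which has dimension at most $m$. Except with probability $me^{-16J/9}\le1/m$, we get $F'F'^\top-FF^\top\preceq H/(3J)$. Rearranging,
$$F'F'^\top\preceq(1+1/J)FF^\top+\kappa^2I.$$
Hence $F'$ equals $[\sqrt{1+1/J}\,F,\ \kappa I]$ times a contraction. That is, $F'=FO+R$ with $\|O\|^2\le1+1/J$ and $\|R\|\le\kappa$. Let $R_1,R_2$ be the two row blocks of $R$. Then $\Delta=X'-XO$ satisfies $\Delta=UR_1$ and $\Psi\Delta=R_2$. ∎

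We collect the two sources of error in (5) in one matrix, and measure what remains after discarding rank $r$:
$$Z(\Psi,A,X)=[(I-A\Psi)X,\ \sigma A],\qquad\Lambda_r(\Psi,X)=\inf_{A,\ \operatorname{rank}B\le r}\ell\big(Z(\Psi,A,X)-B\big).$$
If $X'$ is $\Psi$-coupled to $X$, direct multiplication gives, for every $A$,
$$Z(\Psi,A,X')=Z(\Psi,A,X)\tilde O+[\Delta,0],\qquad\tilde O=\begin{pmatrix}O&0\\-\Psi\Delta/\sigma&I\end{pmatrix},\qquad\|\tilde O\|\le1+\frac3{2J}.\tag{6}$$

**Lemma 12.** *Given $\Psi$, $X$ and $r\le m$, there is a linear map $\psi$ into a Euclidean space, with $|\psi x|^2\le1/J$ on $K$, such that every $X'$ that is $\Psi$-coupled to $X$ satisfies*
$$\Lambda_{r/2}\big((\Psi,\psi),X'\big)\le(1+2/J)\big(\Lambda_r(\Psi,X)+3t\big).$$

*Proof.* Choose $A$ and $B$ so that $Z=Z(\Psi,A,X)$ has $\ell(Z-B)\le\Lambda_r(\Psi,X)+t$ and $r'=\operatorname{rank}B\le r$. If $r'=0$, take $\psi=0$ and use (6).

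Otherwise apply Lemma 9 with $Y=\operatorname{range}B$ and $h=t$. It gives $u,W$ such that
$$Z^\circ=[(I-uW)Z,\ u]\quad\text{satisfies}\quad\ell(Z^\circ)\le\Lambda_r(\Psi,X)+2t.$$
Let $k=\lceil r'/4\rceil$. Lemma 8 gives $\Pi$ with $\operatorname{rank}(I-\Pi)\le k-1$ and $|\Pi Wx|\le4\omega/t$ on $K$. Define
$$\psi=\frac{t}{4\omega\sqrt J}\,\Pi W,\qquad\Psi'=(\Psi,\psi),\qquad A'=\Big[(I-uW)A,\ \frac{4\omega\sqrt J}{t}\,u\Big].$$
None of these depends on $X'$, and $|\psi x|^2\le1/J$ on $K$. We have
$$I-A'\Psi'=(I-uW)(I-A\Psi)+u(I-\Pi)W.$$
Put $\theta=4\omega\sigma\sqrt J/t=2/(5\sqrt J)$. Up to a matrix of rank at most $k-1$, the matrix $Z(\Psi',A',X')$ therefore equals
$$[(I-uW)Z(\Psi,A,X'),\ \theta u].\tag{7}$$

Next, $\|W\Delta\|_*\le r'\kappa\lambda/t$. Deleting the $k-1$ largest singular values of $W\Delta$ leaves a matrix $Q$ with $\|Q\|\le4\kappa\lambda/t=4/(5\sqrt J)$. Substituting (6), and ignoring another matrix of rank at most $k-1$, we see that (7) equals
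$$Z^\circ\begin{pmatrix}\tilde O&0\\-[Q,0]&\theta I\end{pmatrix}+[\Delta,0,0].$$
The block matrix has squared norm at most $\|\tilde O\|^2+\|Q\|^2+\theta^2\le(1+2/J)^2$. Finally, $\ell(\Delta)\le t$, and the total rank ignored is at most $2(k-1)<r/2$. ∎

*Proof of Theorem 7(a).* Let $s=\lfloor\eta n/(2J+4)\rfloor$. If $s=0$, then $m\le2J+4$. Outputting $0$ then suffices, since $\|x\|\le2\beta(m)$ on $K$. Otherwise $s\ge m/(24J)$.

Draw blocks $X_0,\dots,X_{J+1}$ of $s$ records each. Let $\Psi_0=0$. For $j<J$, obtain $\Psi_{j+1}$ by applying Lemma 12 to $\Psi_j$, $X_j$ and $r=s/2^j$. Then $\Psi=\Psi_J$ satisfies $|\Psi x|\le1$ on $K$. Choose $A$ with
$$\ell(Z(\Psi,A,X_J))\le\Lambda_0(\Psi,X_J)+t,$$
and output (5) using the block $X_{J+1}$. The advantage is at most $\eta$ by Lemma 3.

The map $\Psi_j$ depends only on $X_0,\dots,X_{j-1}$. By Lemma 11, $X_{j+1}$ is $\Psi_j$-coupled to $X_j$ for every $0\le j\le J$, except with probability $(J+1)/m\le1/s$. On this event, we start from $\Lambda_s(\Psi_0,X_0)=0$ and use Lemma 12 $J$ times. Since $s/2^J<1$,
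$$\Lambda_0(\Psi,X_J)\le3e^2Jt.$$
By (6), the matrix $Z'=Z(\Psi,A,X_{J+1})$ then has $\ell(Z')\le CJt$.

Off this event a crude bound suffices. Lemma 10 gives $\ell(X_j)\le\lambda\sqrt s$. Comparing with the choice $A=0$ gives $\ell(\sigma A)\le2t\sqrt s$. Also $\|\Psi X_{J+1}\|\le\sqrt s$. Hence $\ell(Z')\le5st$ always, and $\mathbb E\,\ell(Z')\le CJt$.

The error of (5) is
$$\frac{A\xi}{\eta n}+\frac1s\sum_{i=1}^s(I-A\Psi)\big(x_i'-\bar x(D)\big).$$
Given the earlier blocks, the summands are independent and centered. By symmetrization and Section 2.2, the expected norm of the error is at most
$$\frac Cs\,\mathbb E\,\ell(Z')\le\frac{CJ^2t}m\le\frac{CJ^6\beta(m)}m.\qquad∎$$

**Remark 13.** For distribution functions on $\mathbb R$ with maximum error, alternating signs give $\rho(m)=1$. The optimal error is thus $\tilde\Theta(1/(\eta n))$.

For all halfspaces in a fixed dimension $d\ge2$, the worst-case discrepancy of $m$ points is $\Theta(m^{1/2-1/(2d)})$ (Matoušek, 1999). The optimal error is thus $\tilde\Theta((\eta n)^{-1/2-1/(2d)})$. Advantage $\tilde O(n^{-1/(d+1)})$ therefore costs no more than the sampling error $n^{-1/2}$.

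Neither family can be released under DP with the usual parameters (Bun et al., 2015).

### 4.3 Adaptive gradient queries

Theorem 7 covers any number of adaptive steps for a fixed loss with bounded gradients: take a record's entire gradient field as its vector. We now treat the setting of DP-SGD, where the queries are arbitrary but there are only $T$ of them.

**Notation.** In round $t\le T$, an analyst chooses a function $\phi_t$ from the universe to the unit ball of $\mathbb R^d$, based on earlier answers. A stateful mechanism answers $a_t$. It is *$\alpha$-accurate* if
$$\mathbb E\Big|a_t-\frac1n\sum_{z\in D}\phi_t(z)\Big|^2\le\alpha^2$$
for every analyst, dataset and round. Its advantage is that of the transcript, maximized over analysts.

**Theorem 14 (Adaptive composition).** *There is a universal $\alpha_0>0$ with the following property. For $n\ge2$, $0<\alpha\le\alpha_0$ and any universe of size at least $n2^{dT}$, the least advantage of an $\alpha$-accurate mechanism is*
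$$\Theta\left(\min\left\{1,\ \frac{\sqrt{dT}}{\alpha n},\ \frac{T}{\alpha^2n}\right\}\right).$$

The lower bound uses the one-time pads and interactive fingerprinting of Hardt and Ullman (2014) and Steinke and Ullman (2015). The third term comes from controlling how far scores overshoot their threshold. Livni (2022) proved a related sample complexity bound of $\Omega(\sqrt T/\alpha^2)$ for gradient queries.

*Proof.* Full batches with noise $\mathcal N(0,\alpha^2I/d)$ achieve the second term, by Section 2.1. Noiseless Poisson batches of rate $q=\min\{1,1/(\alpha^2n)\}$, with sums divided by $qn$, are $\alpha$-accurate and have advantage at most $qT$.

For the lower bound, let $\eta$ be the advantage. We may assume $\eta\le\epsilon:=10^{-3}$. We use records $(i,w)\in[n]\times\{\pm1\}^{T\times d}$.

*A first bound.* The queries $\phi_t(i,w)=w_t/\sqrt d$ estimate a mean of vectors in $\{\pm1/\sqrt d\}^{dT}$ with root mean squared error at most $\alpha\sqrt T$. Apply (4) and $\|G\|_*\ge\operatorname{tr}(GG^\top)/\|G\|$ to a random sign matrix. This gives $\nu(m)\ge c\sqrt{T\min(dT,m)}$. Theorem 6, with advantage $\max(\eta,1/n)$, then yields
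$$\max(\eta n,1)\ge c\min\{\sqrt{dT}/\alpha,\ 1/\alpha^2\}.$$
For small $\alpha_0$ the right side exceeds $1$. So either we are done, or $\eta n\ge c/\alpha^2>1$, which we now assume.

*The analyst.* Let $g=\lfloor\epsilon/\eta\rfloor$ and $N=\lfloor n/g\rfloor$. Then $N=\Theta(\eta n)$ and $1/2\le gN/n\le1$. Draw uniform keys $w_1,\dots,w_N$ and uniform bits $b_i$. The dataset has $gb_i$ copies of $(i,w_i)$. The analyst knows the keys but not the bits.

Let $\tau=C_1\alpha\le1/2$, with $C_1$ fixed below. In each round, draw $p_1,\dots,p_d$ independently with density $f(p)=\tau^{-1}\cos^2(\pi p/(2\tau))$ on $[-\tau,\tau]$. Then draw independent signs $x_{ij}$ with means $p_j$. For *active* candidates $i$, ask
$$\phi_t(i,w)_j=x_{ij}(w_i)_{tj}w_{tj}/\sqrt d,$$
and let the query vanish elsewhere. Let $y_j\in\{\pm1\}$ be the sign of $(a_t)_j$. Each active candidate's score increases by
$$s_{it}=\frac1{\sqrt d}\sum_jy_j\frac{x_{ij}-p_j}{1-p_j^2}.$$
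All $N$ candidates start active with score $0$. A candidate retires once its absolute score exceeds $h=\sqrt{2T/\epsilon}$, and thereafter $s_{it}=0$.

*Few candidates retire.* The keys of nonmembers hide their rows from the mechanism. So, given the past and the dataset, $y$ depends on $(p,x)$ only through the rows of active members. A nonmember's score is therefore a martingale with increment variances at most $4/3$. By Chebyshev's inequality, a nonmember retires with probability at most $\epsilon$. Retirement is determined by the transcript and the analyst's coins, so a member retires with probability at most $\epsilon+g\eta\le2\epsilon$.

*The signs are mostly correct.* By Chebyshev's and Markov's inequalities, a given round has fewer than $N/4$ active members with probability at most $16/N+16\epsilon$. Also $\Pr[|p_j|<\epsilon\tau]\le2\epsilon$. If there are $N_t$ active members, write
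$$\sqrt d\,(a_t)_j=(gN_t/n)\,p_j+e_j,\qquad\text{where}\quad\frac1d\sum_j\mathbb Ee_j^2\le2\alpha^2+2/N.$$
Outside the two exceptional events, the first term has magnitude at least $\epsilon\tau/8$. Hence
$$\frac1d\sum_j\Pr[y_j\ne\operatorname{sign}p_j]\le18\epsilon+\frac{16}N+\frac{128(\alpha^2+1/N)}{(\epsilon\tau)^2}\le\frac1{40}.$$
The last step uses $1/N\le C\alpha^2$, with $C_1$ chosen large and then $\alpha_0$ small.

*The scores must grow.* The function $S=-f'/f$ has the sign of $p$, with $\mathbb E|S|=2/\tau$ and $\mathbb ES^2=\pi^2/\tau^2$. The derivative in $p$ of the log-likelihood of a sign $x$ is $(x-p)/(1-p^2)$. Integration by parts, followed by Cauchy–Schwarz, gives
$$\mathbb E\sum_ib_is_{it}=\frac1{\sqrt d}\sum_j\mathbb E[y_jS(p_j)]\ge\frac{\sqrt d}\tau\Big(2-\frac{2\pi}{\sqrt{40}}\Big)\ge\frac{\sqrt d}\tau.$$

On the other hand, each final score is at most $h$ plus the absolute value of one increment. Since $|y|=\sqrt d$, inequality (4), applied conditionally on $p$, gives $\mathbb E\sum_is_{it}^2\le C(N+d)$. Summing over rounds,
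$$\frac{T\sqrt d}\tau\le Nh+\Big(N\,\mathbb E\sum_{i,t}s_{it}^2\Big)^{1/2}\le C\big(N\sqrt T+\sqrt{NTd}\big).$$
Thus $N\ge c\min\{\sqrt{dT}/\alpha,\ T/\alpha^2\}$, and $N=\Theta(\eta n)$ finishes the proof. ∎

**Remark 15.** The two rates cross at $d=T/\alpha^2$, which is the expected number of examples that the noiseless method processes. In higher dimension, no mechanism improves on the advantage of plain minibatching by more than a constant factor.

## 5 Conclusion

For releasing averages under a bound on membership advantage, sampling and Gaussian noise are enough. Every other defense gains at most polylogarithmic factors in minimax error, even if it only has to resist an average-case adversary. The limit on accuracy is set by reconstruction attacks on $\eta n$ records.

Our general mechanism is not known to be computationally efficient, and we have not optimized the powers of the logarithm. Theorem 14 concerns transcripts of accurate gradients. It remains open to characterize the trade-off for a given learning problem when only the final model is released.

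## A Proofs of Lemmas 8, 9 and 10

*Proof of Lemma 8.* Let $h=\omega\ell^*(W)/k$. Greedily choose $x_1,x_2,\ldots\in K$ so that each $Wx_i$ has distance more than $h$ from the span of the earlier images. If this stops before $k$ points are chosen, let $\Pi$ project onto the orthogonal complement of their images.

Otherwise $X=[x_1,\dots,x_k]$ has independent columns, with span $F$. Identify $W(F)$ isometrically with $\mathbb R^k$. Restricting $W$ in this way does not increase $\ell^*$, and $|\det WX|>h^k$. By the definition of $\beta$,
$$\operatorname{vol}(WB_F)^{1/k}>h/\beta(m)=C_0\log(2m)\ell^*(W)/k.$$
This contradicts (2). ∎

*Proof of Lemma 9.* Fix a basis of $Y$, and minimize
$$\ell([Z-B',u])-\frac hr\log|\det u|$$
over all $B'$ with range in $Y$ and all invertible $u:\mathbb R^r\to Y$. The objective tends to infinity when $(B',u)$ is unbounded or $\det u\to0$. So there is a minimizer $(B^\circ,u)$. Put $Z^\circ=[Z-B^\circ,u]$.

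The first-order condition and the Hahn–Banach theorem give a subgradient $\Omega$ of $\ell$ at $Z^\circ$, with row blocks $\Omega_1,\Omega_2$, such that
$$\ell^*(\Omega)\le1,\qquad\operatorname{tr}(\Omega Z^\circ)=\ell(Z^\circ),\qquad\Omega_1|_Y=0,\qquad\Omega_2|_Y=\frac hr\,u^{-1}.$$
Every orthogonal $O$ satisfies $\operatorname{tr}(\Omega Z^\circ O)\le\ell(Z^\circ O)=\operatorname{tr}(\Omega Z^\circ)$. Differentiating at $O=I$ shows that $\Omega Z^\circ$ is symmetric. Its off-diagonal blocks give
$$\Omega_2(Z-B^\circ)=(\Omega_1u)^\top=0.$$

Set $W=(r/h)\Omega_2$. Then $\ell^*(W)\le r/h$, the map $uW$ is the identity on $Y$, and $(I-uW)Z=Z-B^\circ$. Finally,
$$\ell(Z^\circ)=\operatorname{tr}\big(\Omega_1(Z-B^\circ)\big)+\operatorname{tr}(\Omega_2u)=\operatorname{tr}(\Omega_1G)+h\le\ell(G)+h.\qquad∎$$

*Proof of Lemma 10.* We construct $X=U_jV_j+B_j$ with $\ell(U_j)\le2\omega j$, columns of $V_j$ of squared length at most $j$, and $\operatorname{rank}B_j\le m/2^j$. Start with $B_0=X$. If $B_j=0$, change nothing.

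Otherwise let $r=\operatorname{rank}B_j$. Apply Lemma 9 with $Z=G=U_j$, $Y=\operatorname{range}B_j$ and $h=2\omega$. Apply Lemma 8 to the resulting $W$ with $k=\lceil r/2\rceil$, so that $|\Pi Wx|\le1$ on $K$. Since $(I-uW)B_j=0$,
$$X=[(I-uW)U_j,\ u]\begin{pmatrix}V_j\\\Pi WX\end{pmatrix}+u(I-\Pi)WX.$$
This is the next decomposition. After $J$ steps $B_J=0$, and we take $U=\sqrt J\,U_J$ and $V=V_J/\sqrt J$. ∎

## B Lower bounds in Theorem 7

**Proof of part (b).** Fix $X$ with $k\le m$ columns, and let $\rho_X$ be the minimum in Definition 1. In the experiment of Lemma 5, let $\hat b$ minimize $\|\mathcal M(D_b)-\bar x(D_{\hat b})\|$. The expected fraction of wrong bits is at least $1/4$. So at least $k/10$ bits are wrong with probability at least $1/6$. On that event, the error of $\mathcal M$ is at least $\frac g{2n}\|X(b-\hat b)\|\ge\rho_X/(8m)$. Thus $\operatorname{err}(\mathcal M)\ge\rho(m)/(48m)$.

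To compare $\rho$ with $\beta$, we use the rounding argument of Lovász, Spencer and Vesztergombi (1986). Repeated partial signings give any list of at most $m$ records a full signing of norm at most $h=C\rho(m)\log(2m)$. Let $\mathcal B=\{a:\|Xa\|\le1\}$, for $X$ with independent columns.

A point of $2^{-j}\mathbb Z^k$ can be rounded into $2^{-j+1}\mathbb Z^k$ by a move in $2^{-j}h\mathcal B$, by signing the coordinates whose last binary digit is $1$. Summing over $j$, and using the density of dyadic points, gives $\mathbb Z^k+h\mathcal B=\mathbb R^k$. Hence $\operatorname{vol}(h\mathcal B)\ge1$ and $\beta(m)\le h$. ∎

**Proof of part (c).** Let $\alpha>\operatorname{pop}(\mathcal M)$. Fix $X=[x_1,\dots,x_k]$ with $k\le m$ independent columns, and let $\mathcal B$ be as above. Draw $p$ uniformly from $[\frac1{4k},\frac1{2k}]^k$. Let $\mu_p$ put mass $p_i$ on $x_i$ and the remaining mass, at least $1/2$, on $0$. Let $y$ be the output on $n$ draws from $\mu_p$. We bound the differential entropy $\mathsf h(p\mid y)$ from both sides.

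*Small advantage forces high entropy.* The output law $P$ is polynomial in $p$, and $\partial_iP=n(P_{x_i}-P_0)$. Writing $\|\cdot\|_1$ for the total mass of the absolute value of a signed measure,
$$\sum_i\|\partial_iP\|_1\le2n\sum_i\big(\mathbf{TV}(P_{x_i},P)+\mathbf{TV}(P_0,P)\big)\le8kn\sum_z\mu_p(z)\mathbf{TV}(P_z,P)\le8km.$$
Only finitely many datasets can occur, so $(p,y)$ has a joint density $f$ with respect to a product measure. On an interval of length $1/(4k)$,
$$\sup_{p_i}f\le4k\int f\,dp_i+\int|\partial_if|\,dp_i.$$
Entropy is at least minus the logarithm of the maximum density. With Jensen's inequality, this gives
$$\mathsf h(p_i\mid p_{-i},y)\ge-\log\int\sup_{p_i}f\;dp_{-i}\,dy\ge-\log\big(4k+\mathbb E\|\partial_iP\|_1\big).$$
By the chain rule and concavity of the logarithm,
$$\mathsf h(p\mid y)\ge\sum_i\mathsf h(p_i\mid p_{-i},y)\ge-k\log(12m).$$

*Accuracy forces low entropy.* Let $\hat p$ minimize $\|y-X\hat p\|$, so that $\mathbb E\|X(p-\hat p)\|\le2\alpha$. The function $a\mapsto\exp(-k\|Xa\|/(2\alpha))$ has integral $k!\,(2\alpha/k)^k\operatorname{vol}\mathcal B$. Gibbs' inequality gives
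$$\mathsf h(p\mid y)\le k\log\big(2e\alpha\operatorname{vol}(\mathcal B)^{1/k}\big).$$
Combining the two bounds and optimizing over $X$ and $\alpha$ yields $\operatorname{pop}(\mathcal M)\ge\beta(m)/(24em)$.

*Comparison with $\mathcal M^*$.* Fix $\mu$, and let $R=\mathbb E_{D\sim\mu^n}\|\bar x(D)-\bar x(\mu)\|$. We claim that $R\le4\operatorname{pop}(\mathcal M)$.

Draw $2n$ points from $\mu$, let $\mu'$ be their empirical distribution, and run $\mathcal M$ on $n$ draws from $\mu'$. Condition on the drawn indices, their values and the output. At least $n$ points were not drawn, and these remain independent with law $\mu$. Any random vector $V$ and fixed $v$ satisfy $\mathbb E\|V-v\|\ge\frac12\mathbb E\|V-\mathbb EV\|$. Apply this to $V=\bar x(\mu')$, and discard all but $n$ undrawn points by Jensen's inequality. This gives $\operatorname{pop}(\mathcal M)\ge\frac12\cdot\frac{nR}{2n}$, as claimed.

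By the triangle inequality and part (a),
$$\operatorname{pop}(\mathcal M^*)\le4\operatorname{pop}(\mathcal M)+C\log^6(2m)\frac{\beta(m)}m\le C\log^6(2m)\operatorname{pop}(\mathcal M).\qquad∎$$
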